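# Encoding a Hybrid Logic for UML State Machines in CASL: A Short Proof and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosenberger, Bensalem, Knapp, and Roggenbach translate a hybrid modal logic $\mathcal M^{\downarrow}_{\mathcal D}$ for UML state machines into CASL and state that the translation is a theoroidal comorphism. We derive both the satisfaction condition of their translation and the fact that $\mathcal M^{\downarrow}_{\mathcal D}$ is an institution from one lemma, whose proof has a single modal case. A comorphism must also be natural. We show that this fails for their CASL frame whenever there are at least two data values. With a corrected frame and the same sentence translation, we prove the comorphism theorem for all signature morphisms. Like the original, we assume that the truth of data predicates does not depend on the chosen model of the data specification.

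## 1 Introduction

Rosenberger, Bensalem, Knapp, and Roggenbach [11] make first-order provers available for simple UML state machines in two steps. A machine is described in a hybrid modal logic $\mathcal M^{\downarrow}_{\mathcal D}$, and this logic is encoded in CASL. Their main theorem [11, Thm. 2] says that the encoding is a theoroidal comorphism. It presupposes that $\mathcal M^{\downarrow}_{\mathcal D}$ is an institution [11, Thm. 1]. The proofs consist of a lemma on reachability in reducts and two separate inductions over formulæ, each with seven displayed cases.

In this paper we replace these three arguments by one. We say that a first-order structure *represents* a transition system if it contains that system and adds neither initial configurations nor successors. Every modality inspects certain sets of configurations, and in a representing structure its translation inspects the very same sets. So all modalities can be treated at once. Reducts need no induction of their own: they preserve representation, and hence $\mathcal M^{\downarrow}_{\mathcal D}$ inherits its satisfaction condition from CASL.

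Under the data assumption of [11], made explicit in Sect. 3.1, we obtain the following.

- The satisfaction condition holds for the encoding exactly as given in [11] (Thm. 1). This is all that the proof of [11, Thm. 2] verifies.
- $\mathcal M^{\downarrow}_{\mathcal D}$ is an institution (Thm. 2).
- The naturality also asserted by [11, Thm. 2] is false if there are at least two data values (Prop. 1). So that theorem cannot be proved literally.
- After correcting the CASL frame and adapting the model translation to it, the same sentence translation gives a theoroidal comorphism on the whole signature category. It preserves and reflects consequence (Thm. 3).

The logic stems from the event/data logics of Hennicker, Madeira, and Knapp [8], see also [7]. The sentence translation is that of [11]. It follows the standard translation of modal logic [2], which Diaconescu and Madeira developed for hybridised institutions [4]. Our lemma adapts a classical idea: bounded formulæ are invariant under passing to generated substructures, see Feferman [5] and, for hybrid logic, Areces, Blackburn, and Marx [1]. Transporting logical structure backwards along a translation is the borrowing method of Cerioli and Meseguer [3]. We use these ideas, but no result of these papers. The approach of [11] is continued in [12, 10]; we make no claim about the frames used there.

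Section 2 fixes terminology, and Sect. 3 recalls the logic and its translation. The lemma and Thms. 1 and 2 are proved in Sect. 4. Section 5 treats naturality, and Sect. 6 concludes.

## 2 Background on Institutions

An *institution* [6] has a category of signatures, a sentence functor, a contravariant structure functor, and satisfaction relations. Writing $\sigma(\rho)$ for translated sentences and $M'|\sigma$ for reducts, it must satisfy
$$M'|\sigma\models\rho\iff M'\models\sigma(\rho).$$
A *presentation* is a signature with a set of axioms. A morphism of presentations is a signature morphism that sends axioms to consequences of the target axioms.

A *theoroidal comorphism* consists of a functor $\nu^{\mathbb S}$ from source signatures to target presentations, a natural translation $\nu^{\mathrm{Sen}}$ of sentences, and a natural translation $\nu^{\mathrm{Mod}}$ from models of $\nu^{\mathbb S}(\Sigma)$ to $\Sigma$-structures. These must satisfy
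$$\nu^{\mathrm{Mod}}_\Sigma(N)\models\rho\iff N\models\nu^{\mathrm{Sen}}_\Sigma(\rho).$$
As in [11], the models of a presentation are taken as a class, without homomorphisms.

By CASL we mean the institution $\mathrm{CFOL}^=$ of many-sorted first-order logic with equality, non-empty carriers, and sort generation constraints [9]. Such a constraint says that each element of a sort is the value of a constructor term. We use two standard facts: CASL is an institution, and substituting a term for a variable has the same effect as assigning the term's value to that variable.

## 3 The Logic $\mathcal M^{\downarrow}_{\mathcal D}$ and Its Translation

This section restates the definitions of [11] in a form suited to the proof.

### 3.1 Signatures, Structures, and Reducts

Fix a set $\mathcal D$ of data values and a satisfiable CASL presentation $\mathit{Dt}$ with a sort $\mathit{dt}$. Each model of $\mathit{Dt}$ comes with a bijection between its $\mathit{dt}$-carrier and $\mathcal D$, by which we identify the two. *Data predicates* are $\mathit{Dt}$-formulæ whose free variables have sort $\mathit{dt}$. We assume that their truth under a valuation in $\mathcal D$ is the same in all models of $\mathit{Dt}$. This is presupposed in [11, Sect. 3.1], where their truth is defined through an arbitrary model.

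A *signature* $\Sigma=(E,A)$ has a finite set $E$ of events $e(X)$, each with a finite set $X$ of argument variables, and a finite set $A$ of attributes. A *morphism* $\sigma$ maps events to events with the same argument variables, and attributes to attributes. It need be neither injective nor surjective.

A *$\Sigma$-system* $M=(\Gamma,R,\Gamma_0,\omega)$ consists of

- a set $\Gamma$ of configurations, each a pair $\gamma$ of a control state $c(\gamma)$ and a data name;
- relations $R_{e(\beta)}\subseteq\Gamma\times\Gamma$ for $e(X)\in E$ and $\beta:X\to\mathcal D$;
- a non-empty set $\Gamma_0\subseteq\Gamma$ of initial configurations, all with the same control state;
- a data state $A\to\mathcal D$ for each data name in use, written $\omega(\gamma)$ for the name in $\gamma$.

For $F\subseteq E$, an *$F$-path* is a finite, possibly empty, sequence of consecutive transitions with events in $F$. Let $\Gamma^F(\gamma)$ be the set of ends of $F$-paths from $\gamma$, and let $\Gamma^F=\bigcup_{\gamma_0\in\Gamma_0}\Gamma^F(\gamma_0)$. The *reachable part* of $M$ is its restriction to $\Gamma^E$. A *$\Sigma$-structure* is a system with $\Gamma=\Gamma^E$.

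For $\sigma:\Sigma\to\Sigma'$, the *reduct* $M'|\sigma$ of a $\Sigma'$-structure is the reachable part of
$$\bigl(\Gamma',\ (R'_{\sigma(e)(\beta)})_{e,\beta},\ \Gamma'_0,\ \omega'(-)\circ\sigma\bigr).$$
Identities act trivially because structures are reachable. Reducts compose because every $\tau(\sigma(E))$-path from an initial configuration survives the reduct along $\tau$.

### 3.2 Formulæ, Satisfaction, and Translation

The *formulæ* are generated by the first column of Tab. 2. There $s$ is a state variable, $F\subseteq E$, and $e(X)\in E$. The data predicates $\varphi$, $\phi$, and $\psi$ have their free variables in $A$, in $A\cup X$, and in $A\cup\{a'\mid a\in A\}\cup X$, respectively. Primed attributes refer to the data state after a transition. *Sentences* are formulæ without free state variables. A morphism $\sigma$ acts, functorially, by replacing $a,a',e,F$ with $\sigma(a),\sigma(a)',\sigma(e),\sigma(F)$.

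The translation uses a CASL signature $V_\Sigma$. It extends that of $\mathit{Dt}$ by new sorts $\mathrm{Ctrl}$, $\mathrm{Conf}$, $\mathrm{Evt}$, $\mathrm{EvtSet}$ and the following new symbols:

- operations $\mathrm c:\mathrm{Conf}\to\mathrm{Ctrl}$ and $a:\mathrm{Conf}\to\mathit{dt}$ for $a\in A$;
- operations $e:\mathit{dt}^{|X|}\to\mathrm{Evt}$ for $e(X)\in E$, and constants $F:\mathrm{EvtSet}$ for $F\subseteq E$;
- predicates $\mathrm{init}(g)$, $\mathrm{trans}(g,x,g')$, $\mathrm{reachable}(z,g,g')$, and $\mathrm{reachable}(z,g)$, where $g,g':\mathrm{Conf}$, $x:\mathrm{Evt}$, and $z:\mathrm{EvtSet}$.

Variables of different kinds come from disjoint supplies, and formulæ are identified up to renaming of bound variables. Argument variables are listed in one fixed order. We write $\varphi(g)$, $\phi(g)$, and $\psi(g,g')$ for the result of substituting $a(g)$ for $a$ and $a(g')$ for $a'$.

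Let $M$ be a structure and $v$ an assignment of control states of $M$ to state variables. At a configuration $\gamma$, the modalities inspect the *ranges* of Tab. 1. Table 2 defines the set $[\![\varrho]\!]_v\subseteq\Gamma$ of configurations satisfying $\varrho$. It also defines the translation $\varrho^g$, where $g$ is a variable of sort $\mathrm{Conf}$ and $g'$ is fresh.

**Table 1.** Ranges and their bounding formulæ

| Range at $v,\gamma$ | Bounding formula |
|---|---|
| $Y_@=\{\gamma'\in\Gamma^F\mid c(\gamma')=v(s)\}$ | $\theta_@:\ \mathrm c(g')=s\wedge\mathrm{reachable}(F,g')$ |
| $Y_\Box=\Gamma^F(\gamma)$ | $\theta_\Box:\ \mathrm{reachable}(F,g,g')$ |
| $Y_\beta=\{\gamma'\mid(\gamma,\gamma')\in R_{e(\beta)}\text{ and }\omega(\gamma),\omega(\gamma'),\beta\models\psi\}$ | $\theta_e:\ \mathrm{trans}(g,e(X),g')\wedge\psi(g,g')$ |

**Table 2.** Satisfaction and translation

| Formula | Holds at $v,\gamma$ iff | Translation at $g$ |
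|---|---|---|
| $\varphi$ | $\omega(\gamma)\models\varphi$ | $\varphi(g)$ |
| $s$ | $v(s)=c(\gamma)$ | $s=\mathrm c(g)$ |
| $\neg\varrho$ | $\gamma\notin[\![\varrho]\!]_v$ | $\neg\varrho^g$ |
| $\varrho_1\vee\varrho_2$ | $\gamma\in[\![\varrho_1]\!]_v\cup[\![\varrho_2]\!]_v$ | $\varrho_1^g\vee\varrho_2^g$ |
| ${\downarrow}s.\varrho$ | $\gamma\in[\![\varrho]\!]_{v\{s\mapsto c(\gamma)\}}$ | $\exists s.\ s=\mathrm c(g)\wedge\varrho^g$ |
| $(@^Fs)\varrho$ | $Y_@\subseteq[\![\varrho]\!]_v$ | $\forall g'.\ \theta_@\Rightarrow\varrho^{g'}$ |
| $\Box^F\varrho$ | $Y_\Box\subseteq[\![\varrho]\!]_v$ | $\forall g'.\ \theta_\Box\Rightarrow\varrho^{g'}$ |
| $\langle e(X)/\!\!/\psi\rangle\varrho$ | $Y_\beta$ meets $[\![\varrho]\!]_v$ for some $\beta$ | $\exists X.\,\exists g'.\ \theta_e\wedge\varrho^{g'}$ |
| $\langle\!\vert e(X){:}\phi/\!\!/\psi\vert\!\rangle\varrho$ | $Y_\beta$ meets $[\![\varrho]\!]_v$ for all $\beta$ with $\omega(\gamma),\beta\models\phi$ | $\forall X.\ \phi(g)\Rightarrow\exists g'.\ \theta_e\wedge\varrho^{g'}$ |

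For a sentence $\rho$, we have $M\models\rho$ iff $\Gamma_0\subseteq[\![\rho]\!]_\emptyset$, and
$$\nu^{\mathrm{Sen}}_\Sigma(\rho)\ =\ \forall g.\ \mathrm{init}(g)\Rightarrow\rho^g .$$

## 4 Representing Event/Data Structures in CASL

### 4.1 The Representation Lemma

Let $N$ be a $V_\Sigma$-structure satisfying $\mathit{Dt}$. An element $g\in\mathrm{Conf}^N$ has the control state $\mathrm c^N(g)$ and the data state $\omega^N(g):a\mapsto a^N(g)$. Its $e(\beta)$-successors are all $g'\in\mathrm{Conf}^N$ with $\mathrm{trans}^N(g,e^N(\beta),g')$. Thus we can speak of $F$-paths in $N$. We call $N$ *standard* if:

- **(S1)** $\mathrm{init}^N$ is non-empty, and $\mathrm c^N$ is constant on it.
- **(S2)** For each $F\subseteq E$, $\mathrm{reachable}(F,g,g')$ holds iff an $F$-path leads from $g$ to $g'$, and $\mathrm{reachable}(F,g)$ holds iff one leads from $\mathrm{init}^N$ to $g$.

A standard $N$ *represents* a structure $M$ if $\Gamma$ can be identified with a subset of $\mathrm{Conf}^N$ so that:

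- **(R1)** $\mathrm{init}^N=\Gamma_0$.
- **(R2)** Each $\gamma\in\Gamma$ has the same control state, data state, and $e(\beta)$-successors in $N$ as in $M$.

**Lemma 1.** *Let $N$ represent $M$. For all $\varrho$, $v$, and $\gamma\in\Gamma$,*
$$\gamma\in[\![\varrho]\!]_v\iff N,\,v,\,g\mapsto\gamma\models\varrho^g .$$
*In particular, $M\models\rho$ iff $N\models\nu^{\mathrm{Sen}}_\Sigma(\rho)$ for every sentence $\rho$.*

*Proof.* By (R2) and substitution, data predicates have the same truth values on both sides at configurations in $\Gamma$. By (R2) again, the paths starting in $\Gamma$ are the same in $N$ and in $M$. Together with (R1) and (S2), this shows that under $v$, $g\mapsto\gamma$, and $\beta$, the solutions $g'\in\mathrm{Conf}^N$ of each bounding formula in Tab. 1 are exactly the elements of the range beside it.

Now use induction on the formula. Atoms are covered by (R2), the connectives are immediate, and for the binder the equation $s=\mathrm c(g)$ forces the value $c(\gamma)$.

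For a modality applied to $\varrho$, let $Q\subseteq\mathrm{Conf}^N$ be the set of solutions of $\varrho^{g'}$ under $v$. It does not depend on $\gamma$ or $\beta$. By the first paragraph, the translation states the condition in the middle column of Tab. 2 with $Q$ in place of $[\![\varrho]\!]_v$. This condition depends only on the intersections of that set with ranges. Ranges lie in $\Gamma$, and $Q\cap\Gamma=[\![\varrho]\!]_v$ by induction. So the replacement changes nothing.

The claim for sentences follows by (R1). ∎

### 4.2 The Satisfaction Condition of the Encoding

The frame $\mathrm{Trans}_\Sigma$ of [11, Fig. 3] extends $\mathit{Dt}$ as follows. The sort $\mathrm{Evt}$ is the free type on the event constructors. The sort $\mathrm{Conf}$ is the free type with one constructor and with selectors $\mathrm c$ and $a\in A$. The role of $\mathrm{EvtSet}$ is played by finite sets of event names, and $F$ stands for a term listing its members. Two axioms state (S1). The ternary $\mathrm{reachable}$ is the least predicate that is reflexive and closed under appending a $\mathrm{trans}$-step whose event name lies in the given set. The binary one says that $g$ is reachable from an initial element.

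The model translation of [11], which we call $\mu_\Sigma$, keeps the elements reachable from $\mathrm{init}^N$, together with $\mathrm{init}^N$ and the transitions between them. It renames each such $g$ to $(\mathrm c^N(g),\omega^N(g))$, so data states serve as their own names.

**Theorem 1.** *For every model $N$ of $\mathrm{Trans}_\Sigma$ and every $\Sigma$-sentence $\rho$,*
$$\mu_\Sigma(N)\models\rho\iff N\models\nu^{\mathrm{Sen}}_\Sigma(\rho).$$

*Proof.* By freeness, the elements of $\mathrm{Evt}^N$ with a name in $F$ are exactly the $e^N(\beta)$ with $e\in F$. So the least predicate is the one in (S2), and $N$ is standard. The renaming is injective because $\mathrm{Conf}$ is free, and the reachable elements are closed under successors. Hence $N$ represents $\mu_\Sigma(N)$, and Lem. 1 applies. ∎

The same application of Lem. 1 gives the version for open formulæ [11, Lem. 3].

### 4.3 The Satisfaction Condition of the Logic

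For $\sigma:\Sigma\to\Sigma'$, let $\hat\sigma:V_\Sigma\to V_{\Sigma'}$ send the symbols $a,e,F$ to $\sigma(a),\sigma(e),\sigma(F)$ and fix everything else. The translation depends on $\Sigma$ only by copying attributes, events, and event sets into the symbols of the same name. Renaming before or after copying gives the same formula, so
$$\hat\sigma\bigl(\nu^{\mathrm{Sen}}_\Sigma(\rho)\bigr)=\nu^{\mathrm{Sen}}_{\Sigma'}\bigl(\sigma(\rho)\bigr).\tag{1}$$

**Lemma 2.** *(a) Every structure is represented by some standard $N$. (b) If $N'$ represents $M'$, then $N'|\hat\sigma$ represents $M'|\sigma$.*

*Proof.* (a) Extend a model of $\mathit{Dt}$ as follows. Let $\mathrm{Conf}$ be $\Gamma$, let $\mathrm{Ctrl}$ be $c(\Gamma)$, and let $\mathrm{EvtSet}$ be the power set of $E$. Let $\mathrm{Evt}$ consist of all $e(\beta)$ and one dummy element. Interpret $e(\beta)$ and $F$ as themselves, copy $c,\omega,\Gamma_0,R$ from the structure, and define $\mathrm{reachable}$ by (S2).

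(b) The $F$-paths of $N'|\hat\sigma$ are the $\sigma(F)$-paths of $N'$, so $N'|\hat\sigma$ is standard. Both reducts keep the initial configurations. At a configuration of $M'|\sigma$, both keep the control state, compose the data state with $\sigma$, and take all $\sigma(e)(\beta)$-successors as the $e(\beta)$-successors. ∎

**Theorem 2.** *$\mathcal M^{\downarrow}_{\mathcal D}$ is an institution.*

*Proof.* Functoriality was noted in Sect. 3. Given $\sigma$, $M'$, and $\rho$, choose $N'$ representing $M'$ by Lem. 2(a). Then
$$\begin{aligned}
M'|\sigma\models\rho
&\iff N'|\hat\sigma\models\nu^{\mathrm{Sen}}_\Sigma(\rho)&&\text{by Lems. 2(b) and 1}\\
&\iff N'\models\nu^{\mathrm{Sen}}_{\Sigma'}(\sigma(\rho))&&\text{by (1), as CASL is an institution}\\
&\iff M'\models\sigma(\rho)&&\text{by Lem. 1.}\qquad∎
\end{aligned}$$

## 5 A Theoroidal Comorphism for All Signature Morphisms

### 5.1 Failure of Naturality for the Original Frame

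A reduct may contain distinct configurations with the same control state and data state. This is why [11, Ex. 8] distinguishes data names from data states. The free type $\mathrm{Conf}$ loses this distinction.

**Proposition 1.** *If $\mathcal D$ has at least two elements, then no extension of $\Sigma\mapsto\mathrm{Trans}_\Sigma$ to signature morphisms makes $\mu$ natural.*

*Proof.* Let $\sigma$ include $\Sigma=(\{e\},\{a\})$ in $\Sigma'=(\{e\},\{a,b\})$, where $e$ has no arguments. Let $0,1\in\mathcal D$ be distinct. Take a model $N'$ of $\mathrm{Trans}_{\Sigma'}$ with one control state, one initial element, which has $(a,b)=(0,0)$, and one transition, from there to $(a,b)=(0,1)$. Consider
$$\rho\ =\ {\downarrow}s.\ \neg\langle e/\!\!/a'=a\rangle\bigl(s\wedge\neg\langle e/\!\!/a'=a\rangle s\bigr).$$
It fails in $\mu_{\Sigma'}(N')|\sigma$, where the only transition preserves the control state and $a$ but cannot be continued. It holds in every $\mu_\Sigma(N)$, where any such transition is a loop and can be repeated. So $\mu_{\Sigma'}(N')|\sigma$ is not a value of $\mu_\Sigma$, as naturality would require. ∎

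By Thm. 1, $\mathrm{Trans}_\Sigma$ even entails the translation of this sentence $\rho$, although $\rho$ is not valid.

### 5.2 The Corrected Frame

It suffices to drop the free types and ask only for standardness. We express (S2) by the usual device of counting steps. This also avoids the structured free construct used in [11], which is not a sentence of $\mathrm{CFOL}^=$.

The presentation $\mathrm{Frame}_\Sigma$ extends $V_\Sigma$ by a new sort $\mathrm{Len}$, constrained to be generated by $0$ and $\mathrm{suc}$, and by a predicate $\mathrm{path}_F$ for each $F\subseteq E$. Its further axioms are those of $\mathit{Dt}$, the two sentences stating (S1), and, for each $F$, the universal closures of
$$\begin{aligned}
\mathrm{path}_F(0,g,g')&\Leftrightarrow g=g',\\
\mathrm{path}_F(\mathrm{suc}(n),g,g'')&\Leftrightarrow\exists g'.\ \mathrm{path}_F(n,g,g')\wedge\textstyle\bigvee_{e(X)\in F}\exists X.\ \mathrm{trans}(g',e(X),g''),\\
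\mathrm{reachable}(F,g,g')&\Leftrightarrow\exists n.\ \mathrm{path}_F(n,g,g'),\\
\mathrm{reachable}(F,g)&\Leftrightarrow\exists g_0.\ \mathrm{init}(g_0)\wedge\mathrm{reachable}(F,g_0,g).
\end{aligned}$$

By induction on $k$, $\mathrm{path}_F(\mathrm{suc}^k(0),g,g')$ says that an $F$-path of length $k$ leads from $g$ to $g'$. Every element of $\mathrm{Len}$ has the form $\mathrm{suc}^k(0)$, so every model is standard. Conversely, every standard structure expands to a model: interpret $\mathrm{Len}$ as $\mathbb N$ and $\mathrm{path}_F$ as just described.

Put $\nu^{\mathbb S}(\Sigma)=\mathrm{Frame}_\Sigma$. Let $\nu^{\mathbb S}(\sigma)$ be $\hat\sigma$, extended by $\mathrm{path}_F\mapsto\mathrm{path}_{\sigma(F)}$ and by the identity on $\mathrm{Len}$, $0$, and $\mathrm{suc}$.

For a model $N$, form the system with configurations $(\mathrm c^N(g),g)$ for $g\in\mathrm{Conf}^N$, and with the data states, initial elements, and successors of $N$. Let $\nu^{\mathrm{Mod}}_\Sigma(N)$ be its reachable part. On the expansion of a model of $\mathrm{Trans}_\Sigma$, this differs from $\mu_\Sigma$ only in using $g$ instead of $\omega^N(g)$ as the data name.

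**Theorem 3.** *$(\nu^{\mathbb S},\nu^{\mathrm{Mod}},\nu^{\mathrm{Sen}})$ is a theoroidal comorphism from $\mathcal M^{\downarrow}_{\mathcal D}$ to CASL. Moreover, for every set $\Phi\cup\{\rho\}$ of $\Sigma$-sentences,*
$$\Phi\models\rho\iff\mathrm{Frame}_\Sigma\cup\nu^{\mathrm{Sen}}_\Sigma(\Phi)\models\nu^{\mathrm{Sen}}_\Sigma(\rho).$$

*Proof.* The map $\nu^{\mathbb S}(\sigma)$ sends the axioms for $F$ to those for $\sigma(F)$, up to order and repetition of disjuncts. It fixes the symbols of all other axioms. So it is a morphism of presentations, and $\nu^{\mathbb S}$ plainly preserves identities and composition.

Equation (1) is the naturality of $\nu^{\mathrm{Sen}}$. For $\nu^{\mathrm{Mod}}$, compare $\nu^{\mathrm{Mod}}_\Sigma(N'|\nu^{\mathbb S}(\sigma))$ with $\nu^{\mathrm{Mod}}_{\Sigma'}(N')|\sigma$. Both consist of the pairs $(\mathrm c^{N'}(g),g)$ with $g$ at the end of a $\sigma(E)$-path from $\mathrm{init}^{N'}$. Both have the initial elements of $N'$, the data states $\omega^{N'}(g)\circ\sigma$, and the $\sigma(e)(\beta)$-steps of $N'$ as their $e(\beta)$-transitions. Hence they are equal.

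By construction, $N$ represents $\nu^{\mathrm{Mod}}_\Sigma(N)$, so Lem. 1 gives the satisfaction condition.

Finally, every model of $\mathrm{Frame}_\Sigma$ represents a structure, and by Lem. 2(a) and expansion every structure is represented by a model. Lemma 1 therefore turns a counterexample to either entailment into a counterexample to the other. ∎

## 6 Conclusions and Future Work

One induction with one modal case yields the satisfaction conditions of both $\mathcal M^{\downarrow}_{\mathcal D}$ and its CASL encoding. The encoding of [11] satisfies its satisfaction condition at each signature, but it is not natural when there are at least two data values. The corrected frame is natural and keeps the sentence translation.

The modal step of Lem. 1 uses only that a modality and its translation inspect the same subsets of $\Gamma$. It remains to be examined whether the operators for communicating state machines [12] can be treated in this way, and how the corrected frame performs with automatic provers.
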